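\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title[Derandomizing the matrix pencil method]{Derandomizing the Multivariate Matrix Pencil Method by a Fixed List of Linear Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multivariate matrix pencil method recovers $M$ nodes on the $d$-torus from one random linear combination of $d$ matrices. We ask which relative eigenvalue gap can be guaranteed for all node sets if the best member of a fixed list of $L$ combinations is used instead. For fixed $d\geq2$ and $L/M\to K\geq 3d/2-1$, the answer is $M^{-(2K-1)/(2K-d)+o(1)}$. Random lists attain this exponent, and for every list we construct nodes, in general not well separated, that rule out a better one. No list guarantees more than the order $1/M$, and the shortest lists that reach this order have length of order $M\log M$.
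\end{abstract}

\keywords{exponential sum, matrix pencil, simultaneous diagonalization, eigenvalue gap, derandomization}
\subjclass[2020]{65T40, 65F15, 05D40}
\maketitle

\section{Introduction}
Subspace methods identify the nodes $z_1,\ldots,z_M$ of a $d$-variate exponential sum as the joint eigenvalues of matrices $S_1,\ldots,S_d$ built from its samples. A common implementation diagonalizes a single combination $\sum_\ell\overline{\mu}_\ell S_\ell$ with a random unit vector $\mu\in\C^d$, see \cite{SUC,Mou,EKPR}. Its eigenvalues are $\langle z_j,\mu\rangle$, so distant nodes may produce close eigenvalues. The smallest ratio between an eigenvalue distance and the corresponding node distance is the \emph{relative gap}. Its reciprocal enters the error bounds for joint eigenvalues in \cite[Thm.~4.2]{HKP}.

Ehler, Kunis, Peter, and Richter \cite[Thm.~2.5]{EKPR} obtain a relative gap of order $M^{-2}$ with constant probability, and they mention the option of drawing about $M^2$ vectors. The sharper small ball estimate used by He, Kressner, and Plestenjak \cite[Lemmas 4.3, 4.4]{HKP} gives the order $1/M$. Ball's complex plank theorem \cite{Ball} provides a vector with relative gap at least $\sqrt2/M$. In all these statements the nodes are given before $\mu$ is chosen. A single vector fixed in advance fails for some nodes, a phenomenon that also underlies the instability result in \cite{BBV}.

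The classical remedy is a fixed list. There are $(d-1)\binom M2+1$ explicit linear forms such that one of them is injective on any $M$ points \cite{Rou}. Dimension counts of the kind used in \cite{AGARD} reduce this to $O(dM)$ generic forms. Neither statement quantifies the gap.

We determine how far the gap estimate of \cite{EKPR} can be strengthened in this direction, for fixed $d\geq2$. To guarantee the relative gap $M^{-\beta}$ with $1<\beta<3/2$ for all node sets, one needs exactly
\[
\Big(\frac{d\beta-1}{2\beta-2}+o(1)\Big)M
\]
vectors. The gap $c/M$, with a small constant $c$, needs a number of vectors of order $M\log M$, and no list guarantees a larger order. The main work lies in the constructions, because they must defeat every list, however it was designed. No separation is imposed on the nodes.

Our tools come from combinatorics. The problem resembles the question of Erd\H{o}s and Newman \cite{EN} on small additive bases. We adapt their counting argument for the random lists, and the universal sets of Alon, Bukh, and Sudakov \cite{ABS} for the order $M\log M$. For the exact exponent we glue many trees along a small set of leaves, as Janzer, Sudakov, and Tomon \cite{JST} do to find small dense subgraphs. Their theorem counts edges, whereas we must count distinct members of the list. Moreover, for $d\geq3$ the partners of a node fill whole tubes. Lemma \ref{lem:cover} deals with both difficulties.

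The paper is organized as follows. Section \ref{sec:lists} states the results and analyzes random lists. Section \ref{sec:two} contains the constructions behind the orders $1/M$ and $M\log M$. The exact exponent is derived in Section \ref{sec:exp}.

\section{Eigenvalue gaps for fixed lists}\label{sec:lists}
Let $d,M\geq2$, let $\T\subset\C$ be the unit circle, and let $Z=\{z_1,\ldots,z_M\}\subset\T^d$ consist of $M$ distinct nodes. From sufficiently many samples of $f(k)=\sum_jc_jz_j^k$ with $c_j\neq0$, the matrix pencil method builds $S_1,\ldots,S_d\in\C^{M\times M}$ such that $C_\mu=\sum_\ell\overline\mu_\ell S_\ell$ has the eigenvalues $\langle z_j,\mu\rangle$, cf.~\cite[Thm.~2.1 and its proof]{EKPR}. We need nothing else about these matrices.

\subsection{The guaranteed gap}
For $\mu$ in the unit sphere $\S_\C^{d-1}$ of $\C^d$, the relative gap is
\[
g(Z,\mu):=\min_{i\neq j}\frac{|\langle z_i-z_j,\mu\rangle|}{\|z_i-z_j\|}.
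\]
For a list $\Lambda=(\mu_1,\ldots,\mu_L)$ of unit vectors, put
\[
g_M(\Lambda):=\inf_{Z\subset\T^d,\ |Z|=M}\ \max_{1\leq i\leq L}g(Z,\mu_i),\qquad
\gamma_d(M,L):=\sup_\Lambda g_M(\Lambda).
\]
Thus $\gamma_d(M,L)$ is the best guarantee that a list of length $L$ can give. It is nondecreasing in $L$.

\begin{thm}\label{th:main}
Fix $d\geq2$ and $K\geq\frac{3d}{2}-1$. If $M\to\infty$ and $L/M\to K$, then
\[
\gamma_d(M,L)=M^{-\frac{2K-1}{2K-d}+o(1)}.
\]
\end{thm}

The next bound has a weaker exponent, but it is uniform in $L$.

\begin{thm}\label{th:unif}
There is an absolute constant $C$ such that
\[
\gamma_d(M,L)\leq C\,M^{-1-\frac{M}{12L}}\qquad\text{for all } d\geq2 \text{ and } L\geq M\geq2 .
\]
\end{thm}

\begin{example}
For planar images we have $d=2$. The best lists of lengths $2M$, $3M$, and $6M$ guarantee the gaps $M^{-3/2}$, $M^{-5/4}$, and $M^{-11/10}$, respectively, up to factors $M^{o(1)}$.
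\end{example}

We say that a set of nodes \emph{defeats} $\mu$ \emph{at level} $\epsilon$ if it contains $z,z'$ with
\[
|\langle z-z',\mu\rangle|<\epsilon\|z-z'\|.
\]
This property survives the addition of nodes. To prove $\gamma_d(M,L)\leq\epsilon$, it therefore suffices to defeat all members of any given list by at most $M$ nodes. Nodes of the form $(z_1,z_2,1,\ldots,1)$ show that
\begin{equation}\label{eq:dto2}
\gamma_d(M,L)\leq\gamma_2(M,L).
\end{equation}

\subsection{Random lists}
The following result contains the lower bound in Theorem \ref{th:main}.

\begin{thm}\label{th:random}
For $d\geq2$ there is $c_d\in(0,1)$ with the following property. If $K:=L/M>d/2$ and $\Lambda$ consists of $L$ independent, uniformly distributed vectors in $\S_\C^{d-1}$, then
\[
g_M(\Lambda)\geq c_d^{\frac{K}{2K-d}}\,M^{-\frac{2K-1}{2K-d}}
\]
holds with probability at least $1-2^{-L}$.
\end{thm}

\begin{proof}
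Let $0<\epsilon\leq1/M$, and let $C$ denote constants that depend only on $d$. If $g_M(\Lambda)<\epsilon$, then there are distinct nodes $z_1,\ldots,z_m$ with $2\leq m\leq M$, and index pairs $(p_i,q_i)$ that involve all of them, such that
\begin{equation}\label{eq:bad}
\|\Pi_i\mu_i\|<\epsilon,\qquad i=1,\ldots,L.
\end{equation}
Here $\Pi_i=y_iy_i^*/\|y_i\|^2$ and $y_i=z_{p_i}-z_{q_i}\neq0$. Up to renumbering the nodes, there are at most $m^{2L}/m!$ choices of the pairs. We fix one.

Since \eqref{eq:bad} is strict, we may assume that no coordinate of a node equals $-1$. We write each coordinate as $(1+\ii x)^2/(1+x^2)$ with its own real variable $x$. Compare the real and imaginary parts of all entries of all $\Pi_i$ with all integer multiples of $\epsilon$ in $[-1,1]$. After clearing positive denominators, each comparison is the sign of a polynomial of degree at most $4d$ in $dm$ variables. The number of these polynomials lies between $2L\geq dm$ and $CL/\epsilon$.

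Any $s\geq D\geq2$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(50\Delta s/D)^D$ sign patterns, see \cite[Thm.~6.2.1]{Mat}. Hence at most $(CL/(m\epsilon))^{dm}$ patterns occur. For each of them we select, independently of $\Lambda$, one configuration, with projections $\Pi_i'$.

A configuration with the same pattern satisfies $\|\Pi_i-\Pi_i'\|\leq\sqrt2\,d\epsilon$, so \eqref{eq:bad} implies $\|\Pi_i'\mu_i\|<2d\epsilon$ for all $i$. For a unit vector $y$ and $0\le t\leq1$, we have
\[
\mathbb P\big(|\langle y,\mu_i\rangle|<t\big)=1-(1-t^2)^{d-1}\leq(d-1)t^2 .
\]
Using $m!\geq(m/\e)^m$, $(L/m)^m\leq\e^L$, and $M\leq L$, we obtain
\[
\mathbb P\big(g_M(\Lambda)<\epsilon\big)
\leq\sum_{m=2}^M\frac{m^{2L}}{m!}\Big(\frac{CL}{m\epsilon}\Big)^{dm}(C\epsilon^2)^L
\leq C^L\max_{m\leq M}M^{2L-m}\epsilon^{2L-dm}.
\]
As $\epsilon\leq1/M$, the maximum is attained at $m=M$. With $c_d=1/(2C)$, the asserted value of $\epsilon$ is at most $1/M$ and makes the right-hand side equal to $2^{-L}$.
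\end{proof}

\begin{corollary}
Fix $d\geq2$, and let $L_d(M,\epsilon)$ be the length of a shortest list with $g_M(\Lambda)\geq\epsilon$. As $M\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For fixed $1<\beta<3/2$, we have $L_d(M,M^{-\beta})=\big(\frac{d\beta-1}{2\beta-2}+o(1)\big)M$.
\item[(ii)] For fixed $0<c\leq c_d\e^{-d}$, the ratio $L_d(M,c/M)/(M\log M)$ stays between two positive constants.
\end{enumerate}
\end{corollary}

\begin{proof}
The exponent $\frac{2K-1}{2K-d}=1+\frac{d-1}{2K-d}$ is strictly decreasing in $K$. It equals $\beta$ at $K=\frac{d\beta-1}{2\beta-2}>\frac{3d}2-1$. Applying Theorem \ref{th:main} on both sides of this value gives (i).

For (ii), Theorem \ref{th:random} shows that $\lceil M\log M\rceil$ vectors suffice once $\log M\geq d$. Conversely, Theorem \ref{th:unif} forces $\max\{L,M\}\geq M\log M/(12\log(C/c))$.
\end{proof}

\section{Unfavorable nodes on the two-dimensional torus}\label{sec:two}
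We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. In this section $d=2$ and all constants are absolute.

\subsection{Reflections}
We use coordinates $x=(\psi,\phi)\in(\R/2\pi\Z)^2$ with the maximum metric and put $z(x)=(\e^{\ii\psi},\e^{\ii(\psi+\phi)})$. This map is bi-Lipschitz, with Lipschitz constant $\sqrt5$. Comparing the quotients of the two entries gives
\begin{equation}\label{eq:far}
\|z(\psi,\phi)-z(\psi',\phi')\|\geq|\e^{\ii\phi}-\e^{\ii\phi'}|/\sqrt2 .
\end{equation}
Up to an irrelevant unimodular factor, $\overline\mu=(\cos\omega,\e^{\ii\theta}\sin\omega)$ with $\omega\in[0,\pi/2]$ and $\theta\in[0,2\pi)$. Then
\[
\langle z(x),\mu\rangle=\e^{\ii\psi}h(\phi+\theta),\qquad h(s):=\cos\omega+\e^{\ii s}\sin\omega .
\]
With $\arg0:=0$, define
\[
\sigma_\mu(\psi,\phi):=\big(\psi+2\arg h(\phi+\theta),\,-\phi-2\theta\big).
\]
This map preserves area by Fubini's theorem. Since $h(-s)=\overline{h(s)}$, it is an involution and leaves $\langle z(x),\mu\rangle$ unchanged. In particular, two suitable nodes defeat a given $\mu$ at every level. As in \eqref{eq:dto2}, this also holds for $d>2$.

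We discretize $\sigma_\mu$ by an argument of Lax \cite{Lax}.

\begin{lemma}\label{lem:grid}
Let $\delta\leq1/4$ with $2\pi/\delta\in\N$, and let $G_\delta=(\delta\Z/2\pi\Z)^2$. There is a permutation $\hat\sigma_\mu$ of $G_\delta$ such that every $v\in G_\delta$ lies within $\delta/2$ of a point $x$ for which $\sigma_\mu(x)$ lies within $\delta/2$ of $\hat\sigma_\mu(v)$. If $v=(\psi,\phi)$ satisfies $|\sin(\phi+\theta)|\geq1/2$, then $\{z(v),z(\hat\sigma_\mu(v))\}$ defeats $\mu$ at level $5\delta$.
\end{lemma}

\begin{proof}
Tile the torus by squares of side $\delta$ centered at the grid points. The image of any $q$ squares under $\sigma_\mu$ meets at least $q$ squares, so Hall's marriage theorem provides $\hat\sigma_\mu$.

The values of $\langle z(\cdot),\mu\rangle$ at $v$ and $\hat\sigma_\mu(v)$ differ by at most $\sqrt5\,\delta$. The second coordinate of $\hat\sigma_\mu(v)$ is within $\delta$ of $-\phi-2\theta$. By \eqref{eq:far}, the two nodes have distance at least $(2|\sin(\phi+\theta)|-\delta)/\sqrt2>1/2$.
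\end{proof}

\subsection{Nodes that defeat every vector}
The order $1/M$ cannot be exceeded even if $\mu$ may depend on the nodes and their separation has the optimal order.

\begin{proposition}\label{prop:all}
For every $M\geq2$ there is a set $Z\subset\T^2$ of $M$ nodes with mutual distances $\gtrsim M^{-1/2}$ such that $g(Z,\mu)\lesssim1/M$ for all $\mu\in\S_\C^1$.
\end{proposition}

\begin{proof}
We may assume that $M$ is large. The set $A=\{0,1,3\}$ cuts $\R/2\pi\Z$ into arcs of three different lengths, so no reflection maps $A$ into itself. By compactness, there is $\kappa\in(0,1]$ such that every $t$ admits $a\in A$ with $\operatorname{dist}(t-a,A)\geq\kappa$. Put $m=\lfloor\sqrt{M/2}\rfloor$, $J=\lfloor\kappa m/(16\pi)\rfloor$, and
\begin{align*}
\Phi&=\{\phi\in\tfrac{2\pi}m\Z:\operatorname{dist}(\phi,A)\geq\kappa/2\},\\
\Phi'&=\{a+\tfrac{2\pi}m(1+\tfrac1J)j: a\in A,\ 0\leq j<J\}.
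\end{align*}
Each of the three progressions in $\Phi'$ has length at most $\kappa/4$, so $\operatorname{dist}(\Phi,\Phi')\geq\kappa/4$.

Take the nodes with coordinates in $(\frac{2\pi}m\Z\times\Phi)\cup(\frac{2\pi}{m+1}\Z\times\Phi')$, modulo $2\pi$. There are at most $2m^2\leq M$ of them, and their distances are $\gtrsim1/m$. By comparing areas, we can add nodes up to the number $M$ while keeping this order of separation.

Given $\mu$, choose $a$ as above for $t=-2\theta$. Modulo $2\pi/m$, the progression that starts at $a$ consists of $J$ equally spaced points. Hence it contains some $\phi'$ for which there is $\phi\in\frac{2\pi}m\Z$ with $\phi+\phi'+2\theta=O(m^{-2})$. This $\phi$ is within $\kappa/2$ of $t-a$ and so belongs to $\Phi$. Moreover,
\[
h(\phi'+\theta)=\overline{h(\phi+\theta)}+O(m^{-2}).
\]
As $m$ and $m+1$ are coprime, there are $\psi\in\frac{2\pi}m\Z$ and $\psi'\in\frac{2\pi}{m+1}\Z$ with $\psi'-\psi=2\arg h(\phi+\theta)+O(m^{-2})$. Thus $\langle z(\psi,\phi)-z(\psi',\phi'),\mu\rangle=O(m^{-2})$, while the two nodes have distance $\gtrsim1$ by \eqref{eq:far}.
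\end{proof}

\subsection{Nodes that defeat a given list}
As in \cite{ABS}, we split the list into groups of nearby vectors. One random set serves all groups, and each group costs one further node.

\begin{proof}[Proof of Theorem \ref{th:unif}]
By \eqref{eq:dto2} we may assume $d=2$, and we may assume that $M$ is large. Put $k=\lceil2L/M\rceil\leq3L/M$. It suffices to defeat a given list at a level $\lesssim M^{-1-1/(4k)}$. For $k>\log M$ this follows from Proposition \ref{prop:all}, so let $k\leq\log M$.

Divide the range of $(\omega,\theta)$ into at most $M/4$ rectangles with sides at most $\rho\asymp M^{-1/2}$. Split the vectors in each rectangle into as few groups of at most $k$ members as possible. There are at most $M/4+L/k\leq3M/4$ groups.

Consider a group, and a member $\mu_0$ with angle $\theta_0$. One of the two points $o\in\{(0,0),(0,\pi/2)\}$ satisfies $|\sin(\phi+\theta_0)|\geq1/\sqrt2$, and then so does $x_0:=\sigma_{\mu_0}(o)$. Consequently, $|\sin(\phi+\theta)|\geq1/2$ whenever $x$ is within $2\rho$ of $x_0$ and $(\omega,\theta)$ is in the rectangle of the group. Since $|h(s)|^2\geq1-|\cos s|$, the map $(\omega,\theta,x)\mapsto\sigma_\mu(x)$ has bounded derivatives there.

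Let $\delta\leq\rho$ be as in Lemma \ref{lem:grid}, and let $X$ be the set of grid points within $\rho$ of $x_0$. Because $\sigma_{\mu_0}(x_0)=o$, all members of the group satisfy $\hat\sigma_\mu(X)\subset W$. Here $W$ is the set of grid points within $C\rho$ of $(0,0)$ or $(0,\pi/2)$. It does not depend on the group, and $|W|\asymp|X|\asymp(\rho/\delta)^2$.

Put $p=M^{-1/(2k)}$ and choose $\delta\asymp\rho\sqrt{p/M}\asymp M^{-1-1/(4k)}$ such that $p|W|\leq M/8$. Then $|X|\gtrsim M$. Let $U$ contain each point of $W$ independently with probability $p$. With probability at least $1/2$, we have $|U|\leq M/4$.

For a fixed group, consider the sets $\{\hat\sigma_\mu(v):\mu\text{ in the group}\}$, $v\in X$. Each of them meets at most $k^2$ of these sets, so $\gtrsim M/k^2$ of them are pairwise disjoint. Each lies in $U$ with probability at least $p^k=M^{-1/2}$. The probability that none lies in $U$ is therefore at most $\exp(-c\sqrt M/\log^2M)$.

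Hence there is $U$ with $|U|\leq M/4$ such that every group has a point $v\in X$ whose images all lie in $U$. These points and $U$ give at most $M$ nodes. By Lemma \ref{lem:grid}, they defeat the list at level $5\delta$.
\end{proof}

\section{The exact exponent}\label{sec:exp}
To match Theorem \ref{th:random}, we can no longer fix the groups in advance. We first solve an abstract problem, in which the members of the list are called colors. Asymptotic notation now refers to $L\to\infty$, and constants may depend on all fixed parameters. We write $A\lessapprox B$ for $A\leq L^{o(1)}B$, and $\mathcal P\wedge\mathcal Q$ for the common refinement of two partitions.

\subsection{Covering many colors by few points}
Fix $0<a<1$, $\nu\geq2+a$, and $r\in\N$. A \emph{tube system of depth $r$} consists of the following data, given for each $L$ in a sequence that tends to infinity: a set $R$ of $L$ colors, finite sets $V_0\subset\cdots\subset V_r=V$ with $|V_0|\asymp|V|\asymp L^\nu$, a positive integer $\tau\asymp L^{\nu-2-a}$, and, for each $c\in R$, a partition $\mathcal T_c$ of $V$ into \emph{tubes} and sets $N_c(v)$ for $v\in V_{r-1}$. We require:
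\begin{enumerate}
\item[(T1)] If $v\in V_j$ with $j<r$, then $N_c(v)\subset V_{j+1}$ and $|N_c(v)|=\tau$.
\item[(T2)] If $N_c(v)$ meets $N_c(v')$, then $v$ and $v'$ lie in the same tube of $\mathcal T_c$.
\item[(T3)] For each fixed $\ell\geq1$ and all but $o(L^\ell)$ tuples $(c_1,\ldots,c_\ell)\in R^\ell$, all cells of $\mathcal T_{c_1}\wedge\cdots\wedge\mathcal T_{c_\ell}$ have size $\lessapprox1+\tau L^{1-\ell}$.
\end{enumerate}
A set $X\subset V$ \emph{covers} the color $c$ if it contains points $v$ and $w$ with $w\in N_c(v)$.

\begin{lemma}\label{lem:cover}
Let $1\leq K<(\nu-1)/a$. There is $r=r(a,\nu,K)$ such that, in every tube system of depth $r$ and for all large $L$, some nonempty $X\subset V$ covers at least $K|X|$ colors.
\end{lemma}

\begin{proof}
Choose $\eta>0$ and then $r$ such that
\begin{equation}\label{eq:par}
a+3\eta\leq1,\qquad K\Big(1+r\,\frac{a+2\eta}{\nu-1}\Big)\leq r-1 .
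\end{equation}
Put $u=\lceil L^{1-\eta}\rceil$ and $k=\lceil2K\rceil$. Suppose that, along a subsequence, every nonempty $X$ covers fewer than $K|X|$ colors.

\smallskip
\emph{Step 1: a consequence of the assumption.} Let $\emptyset\neq X\subset V_{r-1}$. We say that $c$ \emph{joins} $X$ to $w$ if $w\in N_c(v)$ for some $v\in X$. A star is a point $w$ together with $k$ colors that join $X$ to $w$.

Take a maximal family of stars with disjoint color sets, and let $q$ be its size. The set $X$ and the points of these stars cover $kq$ colors. Thus $kq<K(|X|+q)$, which gives $q<|X|$. The set $B(X)$ of all colors of these stars therefore has at most $k|X|$ elements. By maximality,
\begin{equation}\label{eq:small}
\text{for every $w$, fewer than $k$ colors outside $B(X)$ join $X$ to $w$.}
\end{equation}

\smallskip
\emph{Step 2: the induction.} We call a finite indexed family $\mathfrak Q$ of partitions of a set $Y$ \emph{$s$-fine} if, for all but a fraction $o(1)$ of the pairs $(y,\mathcal Q)\in Y\times\mathfrak Q$, the cell of $\mathcal Q$ that contains $y$ has size $\lessapprox s$.

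For $j=0,\ldots,r$ we construct an integer $m\leq j$, a set $U\subset V$ with $|U|\leq ju$, and a finite set $Y$. Each $y\in Y$ carries a root $v(y)\in V_j$, a sequence of $j$ distinct colors, and a set $X_y\ni v(y)$ of at most $m+1$ points such that $X_y\cup U$ covers these colors. Different elements may have the same root. Through the roots, each $\mathcal T_c$ induces a partition of $Y$. We maintain three properties.
\begin{enumerate}
\item[(a)] $|Y|\gtrsim L^{1+(j-1)\eta}$ and $|Y|\gtrsim L^{\nu+m(\nu-1)-j(a+\eta)}$.
\item[(b)] For $1\leq i\leq j$, the partition of $Y$ by the $i$-th color is $|Y|/L$-fine.
\item[(c)] For each $\ell\geq1$, the family of all $\mathcal T_{c_1}\wedge\cdots\wedge\mathcal T_{c_\ell}$ is $t_\ell$-fine on $Y$, where
\[
t_\ell:=L^{j\eta}+|Y|L^{2\eta-1-\ell}.
\]
\end{enumerate}
We shall always have $|Y|\leq|V|(L\tau)^r$. Hence there is a constant $J$ with $t_\ell\asymp L^{j\eta}$ for $\ell\geq J$, and (c) only has to be checked for $\ell\leq J$.

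For $j=0$, take $m=0$, $U=\emptyset$, $Y=V_0$, $v(y)=y$, and $X_y=\{y\}$. Property (c) follows from (T3).

Suppose that stage $j<r$ has been reached. Let $\Omega$ be the set of triples $(y,c,w)$ such that $y\in Y$, the color $c$ is not a color of $y$, and $w\in N_c(v(y))$. Then $|\Omega|=|Y|(L-j)\tau$. The next set $Y'$ will be a subset of $\Omega$, and the colors of $(y,c,w)$ will be those of $y$ followed by $c$. Put
\[
b:=\Big\lceil\max\Big\{L^{(j+1)\eta},\frac{|\Omega|}{2|V|}\Big\}\Big\rceil .
\]
For each $w$, divide the triples with endpoint $w$ into \emph{bundles} of size $b$, leaving fewer than $b$ triples over. After passing to a subsequence, the case of Step 3 holds for all $L$ or that of Step 4 does.

\smallskip
\emph{Step 3: at least half of the triples are left over.} Then $|V|(b-1)\geq|\Omega|/2$, which forces $b=\lceil L^{(j+1)\eta}\rceil$. Let $Y'$ be the set of leftover triples. We give $(y,c,w)$ the root $w$ and the set $X_y\cup\{w\}$, increase $m$ by one, and keep $U$.

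We have $|Y'|\asymp|Y|L\tau\asymp|Y|L^{\nu-1-a}$, which gives (a). Each old color cell grows by a factor of at most $L\tau$, and the exceptional fraction at most doubles. Each new color occurs in at most $|Y|\tau$ triples. This gives (b).

Each root occurs at most $L^{(j+1)\eta}$ times. By (T3), for all but $o(L^\ell)$ tuples the cells in (c) have size
\[
\lessapprox L^{(j+1)\eta}\big(1+\tau L^{1-\ell}\big)\lesssim L^{(j+1)\eta}+|Y'|L^{2\eta-1-\ell},
\]
where we used $|Y|\gtrsim L^{1+(j-1)\eta}$. This gives (c).

\smallskip
\emph{Step 4: more than half of the triples lie in bundles.} By (a), the number of bundles is $\gtrsim\min\{L^{2-2\eta},L^\nu\}$, so it exceeds $u$. Select $u$ distinct bundles uniformly at random, let $Y'$ be their union, and add their endpoints to $U$. A triple $(y,c,w)$ inherits $v(y)$ and $X_y$, and $m$ is unchanged.

We have $|Y'|=ub\geq L^{1+j\eta}$, and $\kappa:=|Y'|/|Y|$ satisfies
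\begin{equation}\label{eq:kappa}
1/u\leq L^{-a-\eta}\lesssim\kappa\lesssim L^{\eta}.
\end{equation}
This gives (a). Together with $a+3\eta\leq1$, these bounds also give
\begin{equation}\label{eq:t1}
t_1=L^{j\eta}+|Y|L^{2\eta-2}\lesssim|Y'|/L .
\end{equation}
A bundle is selected with probability at most $p:=2|Y'|/|\Omega|\lesssim\kappa/(L\tau)$. This remains true conditionally on the selection of another bundle. Partitions of $Y$ induce partitions of $Y'$, and we claim the following.

\smallskip
\emph{Claim.} Let $\mathfrak Q$ be $s$-fine on $Y$, and let the family of all $\mathcal Q\wedge\mathcal T_c$, with $\mathcal Q\in\mathfrak Q$ and $c\in R$, be $s'$-fine on $Y$, where $s'\geq1$. Then, with probability $1-o(1)$, the family $\mathfrak Q$ is $(\kappa s+s')$-fine on $Y'$.

\smallskip
To prove this, split every cell $Q$ of every $\mathcal Q\in\mathfrak Q$ into $q=\lceil|Q|/u\rceil$ blocks whose sizes differ by at most one. Each block has at most $u$ elements. If the splitting is uniformly random, two given elements share a block with probability at most $1/q$. By Markov's inequality, we can therefore fix the splittings so that the following holds for all but a fraction $o(1)$ of the choices of $(\mathcal Q,y,c)$:
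\begin{quote}
the cell $Q\ni y$ has size $\lessapprox s$, and the block of $y$ has $\lessapprox1+s'/q$ elements in the tube of $\mathcal T_c$ that contains $y$.
\end{quote}
Call $(y,c,w)$ \emph{good} for $\mathcal Q$ if this holds and $c\notin B(X)$, where $X$ is the set of roots of the block of $y$. Since $|B(X)|\leq ku=o(L)$, only $o(|\Omega|)$ triples are not good, on average over $\mathcal Q$.

Fix $Q$ and $w$. By \eqref{eq:small}, the good triples from one block with endpoint $w$ use fewer than $k$ colors. By (T2), those with a given color come from a single tube. Hence the number of good triples from $Q$ with endpoint $w$ is
\[
\lessapprox q\,(1+s'/q)\lessapprox s/u+s'.
\]
Now condition on the selection of a good triple from $Q$. Counting its own bundle and the other bundles separately, we see that the expected number of selected good triples from $Q$ is
\[
\lessapprox s/u+s'+p\,sL\tau\lesssim\kappa s+s'.
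\]
The expected number of selected triples that are not good is $p\cdot o(|\Omega|)=o(|Y'|)$, on average over $\mathcal Q$. The cells of $Y'$ in which such triples form the majority contain at most twice this number of elements. In every other cell, the size is at most twice the number of good triples. Markov's inequality, at the cost of a factor $\log L$, proves the claim.

\smallskip
We apply the claim to the families in (c) for $\ell\leq J$, with $s=t_\ell$ and $s'=t_{\ell+1}$. By \eqref{eq:kappa},
\[
\kappa t_\ell+t_{\ell+1}\lesssim L^{(j+1)\eta}+|Y'|L^{2\eta-1-\ell},
\]
which gives (c). We apply it to the old color partitions with $s=|Y|/L$ and $s'=t_1$. By \eqref{eq:t1}, they are $|Y'|/L$-fine.

It remains to treat the new color. By (c), for all but $o(|\Omega|)$ triples $(y,c,w)$, the tube of $\mathcal T_c$ that contains $y$ has $\lessapprox t_1$ elements of $Y$. By (T2), the bundle of such a triple contains $\lessapprox t_1$ triples with new color $c$. Given its selection, the other bundles contribute at most $p|Y|\tau\lesssim|Y'|/L$ such triples in expectation. So \eqref{eq:t1} and Markov's inequality give (b) for the new color, with probability $1-o(1)$. We have imposed a bounded number of conditions, so one selection satisfies all of them. This completes the induction.

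\smallskip
\emph{Step 5: the contradiction.} Let $j=r$. The partitions in (c) have at most $|V|$ cells, so the case $\ell=J$ gives $|Y|\lessapprox L^{\nu+r\eta}$. Comparison with (a) yields $m(\nu-1)\leq r(a+2\eta)$. Thus $K(m+1)\leq r-1$ by \eqref{eq:par}.

Discard the $o(|Y|)$ elements that are exceptional in (b). Every color then belongs to $\lessapprox|Y|/L$ of the remaining elements. We can therefore pick greedily $q\geq L^{1-o(1)}$ elements with pairwise disjoint color sets. The union $X$ of $U$ and their sets $X_y$ covers at least $rq$ colors. For large $L$,
\[
K|X|\leq Kru+(r-1)q\leq rq,
\]
contrary to our assumption.
\end{proof}

\subsection{Tube systems from lists}
Lemma \ref{lem:cover} yields small sets of nodes that defeat many members of an arbitrary list.

\begin{proposition}\label{prop:cheap}
Fix $d\geq2$, $1<\beta<3/2$, and $1\leq K<\frac{d\beta-1}{2\beta-2}$. If $L_0$ is large enough, then for every list of $L_0$ vectors in $\S_\C^{d-1}$ there is a nonempty finite set $Z\subset\T^d$ that defeats at least $K|Z|$ of them at level $L_0^{-\beta}$.
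\end{proposition}

\begin{proof}
Choose $a\in(2\beta-2,1)$ so close to $2\beta-2$ that $\nu:=d(1+a/2)$ satisfies $Ka<\nu-1$. Let $r$ be given by Lemma \ref{lem:cover}. Suppose that there is a sequence of counterexamples with $L_0\to\infty$. We construct a tube system whose colors form a sublist of length $L$, on a grid of mesh $\delta\asymp L^{-1-a/2}$. Covering a color will mean defeating it at a level $O(\delta)=o(L_0^{-\beta})$. Lemma \ref{lem:cover} then gives a contradiction.

\smallskip
\emph{The case $d=2$.} Choose a sublist $R$ of length $L\asymp L_0$ whose angles $\theta$ lie within $1/(8r+8)$ of some $\theta_0$. Let $V_j$ consist of the points $(\psi,\phi)\in G_\delta$ with
\[
\operatorname{dist}\Big(\phi+\theta_0,\frac\pi2+\pi\Z\Big)\leq\frac{j+1}{2r+2}.
\]
Take singletons as tubes, $\tau=1$, and $N_\mu(v)=\{\hat\sigma_\mu(v)\}$. The map $\hat\sigma_\mu$ replaces $\phi+\theta_0$ by its negative, up to an error of at most $1/(4r+4)+\delta$. This gives (T1). Property (T2) holds because $\hat\sigma_\mu$ is a permutation, and (T3) is trivial. On $V_r$ we have $|\sin(\phi+\theta)|\geq1/2$. By Lemma \ref{lem:grid}, the nodes $z(X)$ defeat every color covered by $X$ at level $5\delta$.

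\smallskip
\emph{The case $d\geq3$.} For each member $\mu_c$ of the list, let $P_c$ be the orthogonal projection of $\R^d$ onto a plane that contains $\operatorname{Re}\mu_c$ and $\operatorname{Im}\mu_c$. For distinct $x,x'\in\R^d$, with the exponential taken entrywise,
\begin{equation}\label{eq:lin}
\lim_{t\to0}\frac{|\langle\e^{\ii tx}-\e^{\ii tx'},\mu_c\rangle|}{\|\e^{\ii tx}-\e^{\ii tx'}\|}\leq\frac{\|P_c(x-x')\|}{\|x-x'\|}.
\end{equation}
We may thus work with finite subsets of $\R^d$ and map them to $\T^d$ with a small $t$.

The kernels of the $P_c$ may be almost parallel, so we first change coordinates. For a nonempty sublist $R$, define
\[
E_R:=\{x\in\R^d:\|x\|\leq L_0^2,\ \|P_cx\|\leq1\text{ for all }c\in R\}.
\]
This symmetric convex body contains the unit ball $\mathbb B$. Fix $\zeta>0$ such that $(1-2d\zeta)(1+a/2)>\beta$, and choose $R$ to maximize $|R|\vol(E_R)^\zeta$. Comparison with the full list gives $L:=|R|\geq L_0^{1-2d\zeta}$. Hence $\delta:=L^{-1-a/2}=o(L_0^{-\beta})$.

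If $E_R$ contained a vector $x$ with $\|x\|>L_0^{3/2}$, then by \eqref{eq:lin} two nodes would defeat all of $R$ at level $L_0^{-\beta}$. Since the list is a counterexample, we have $E_R\subset L_0^{3/2}\mathbb B$.

By John's theorem, there is a matrix $T$ with $T\mathbb B\subset E_R\subset\sqrt d\,T\mathbb B$. Put $A_c=P_cT$. The first inclusion gives $\|A_c\|\leq1$, and $\mathbb B\subset E_R$ gives $\|T^{-1}\|\leq\sqrt d$. Thus both nonzero singular values of $A_c$ lie in $[1/\sqrt d,1]$.

For a unit vector $\xi$, let $R'=\{c\in R:\|A_c\xi\|\leq1/\log L\}$. If $R'$ is nonempty, then the convex body $E_{R'}$ contains $T\mathbb B$ and $(\log L)T\xi$. Hence $\vol(E_{R'})\gtrsim\vol(E_R)\log L$. The choice of $R$ implies, uniformly in $\xi$,
\begin{equation}\label{eq:spread}
|R'|\lesssim L/(\log L)^{\zeta}=o(L).
\end{equation}

Let $V_j=\delta\Z^d\cap(2j+1)\mathbb B$. Tile the range of $A_c$ by half-open squares of side $2\sqrt d\,\delta$, and let the tubes be their preimages in $V$. The preimage in $\R^d$ of the center of a square is a $(d-2)$-dimensional affine subspace. It passes within $O(\delta)$ of every point of the corresponding tube, and every point of $V$ within $\sqrt d\,\delta/2$ of it belongs to that tube. So, for a suitable $\tau\asymp\delta^{2-d}$, the tube of each $v\in V_{r-1}$ contains $\tau$ points $w$ with $1\leq\|w-v\|\leq2$. Let $N_c(v)$ consist of $\tau$ such points. Then (T1) and (T2) hold. For $w\in N_c(v)$, we have
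\[
\|P_c(Tw-Tv)\|\lesssim\delta,\qquad\|Tw-Tv\|\geq1/\sqrt d .
\]
By \eqref{eq:lin}, the nodes obtained from $TX$ defeat every color covered by $X$ at a level $O(\delta)$.

To verify (T3), draw $c_1,\ldots,c_\ell$ independently and uniformly from $R$, where $\ell\leq d-1$. We find $\ell+1$ linear functionals of norm at most one, each of which varies by $O(\delta)$ on every cell of $\mathcal T_{c_1}\wedge\cdots\wedge\mathcal T_{c_\ell}$. The singular value decomposition of $A_{c_1}$ provides two orthogonal ones, with norms at least $1/\sqrt d$. For $2\le i\le\ell$, take a unit vector $\xi$ in the common kernel of the $i$ functionals found so far. By \eqref{eq:spread}, we have $\|A_{c_i}\xi\|>1/\log L$ with probability $1-o(1)$. We then add the functional $\langle A_{c_i}\,\cdot\,,A_{c_i}\xi\rangle/\|A_{c_i}\xi\|$. Its distance from the span of the previous ones is at least $1/\log L$.

It follows that the cubes of side $\delta$ around the points of any cell have total volume $\lessapprox\delta^{\ell+1}$. The cell therefore has
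\[
\lessapprox\delta^{\ell+1-d}\asymp\tau\delta^{\ell-1}\leq\tau L^{1-\ell}
\]
points. For $\ell=d-1$ the first bound is $\lessapprox1$, which also settles all larger $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The lower bound follows from Theorem \ref{th:random}. For the upper bound, fix $1<\beta<\frac{2K-1}{2K-d}$. The assumption $K\geq\frac{3d}2-1$ gives $\beta<3/2$. We also have $K<\frac{d\beta-1}{2\beta-2}$. Choose $K'$ strictly between these two numbers, and $\kappa>0$ with $K/K'+2\kappa<1$.

Let a list of length $L$ be given, with $M$ large. As long as at least $\kappa M$ vectors remain, apply Proposition \ref{prop:cheap} with $K'$ to the remaining list. Keep the resulting nodes and remove the defeated vectors. This uses at most $L/K'$ nodes in total. Each vector that is left at the end is defeated by two further nodes. Altogether, at most $L/K'+2\kappa M\leq M$ nodes defeat the whole list at level $(\kappa M)^{-\beta}$. Since $\beta$ can be arbitrarily close to $\frac{2K-1}{2K-d}$, the assertion follows.
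\end{proof}

\section*{Conclusion}
We quantified the cost of replacing the random combination in the matrix pencil method by a fixed list. In every fixed dimension $d\geq2$, random lists have asymptotically minimal length for the relative gaps $M^{-\beta}$ with $1<\beta<3/2$. The best order $1/M$ takes lists of length of order $M\log M$.

For $d/2<K<3d/2-1$, Theorem \ref{th:random} still applies, but we have not proved a matching upper bound. The good lists are not explicit. Apart from Proposition \ref{prop:all}, our constructions use clustered nodes, so shorter lists may suffice under a separation condition. All results concern the eigenvalue gap, and we do not claim lower bounds for the reconstruction error.

\end{document}
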